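\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\DoD}{\mathrm{DoD}}
\newcommand{\ARL}{\mathrm{ARL0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal Detection Delay in Gaussian Graph Streams with Non-Identified Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Change detection methods for graph streams often have to work without a correspondence between the vertices of different graphs. We determine what this costs in a Gaussian model. Each observation is a weighted template graph on $N$ vertices, perturbed by standard Gaussian noise and relabelled at random. At an unknown time, the known nominal template is replaced by an unknown one at squared alignment distance at least $2\kappa\log N!$. For fixed $\kappa$ and large $N$, we study the smallest delay, in the worst case over templates, that is compatible with an average run length $\gamma$.

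There is a sharp transition at $\kappa=2$. For $\kappa<2$ and $\gamma\le (N!)^{c(\kappa)}$, no detector improves by more than a constant factor on one that ignores the data. For $\kappa>2$, a single graph reveals the change whenever $\gamma$ is polynomial in $N$, and we find the order of the optimal delay for every $\gamma$. If moreover $\log\gamma/N^2\to\infty$, the optimal delay is asymptotic to $\log\gamma/[(\sqrt{\kappa-1}-1)^2\log N!]$. The results are information-theoretic: our detectors sum over all relabellings and are not computationally efficient.
\end{abstract}

\section*{Nomenclature}
\begin{center}\small
\begin{tabular}{lp{60mm}}
$N$, $D$ & Number of vertices, and $\binom N2$\\
$L$ & Entropy $\log N!$ of a random labelling\\
$d(\cdot,\cdot)$, $K(\cdot,\cdot)$ & Alignment distance, and half its square\\
$A$, $B$ & Nominal and non-nominal templates\\
$W$ & Standard Gaussian vector in $\R^D$\\
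$Q_x$, $q_x$ & Law and density of a graph with template $x$\\
$\tau$, $\widehat\tau$ & Change time and alarm time\\
$\gamma$ & Required average run length\\
$\kappa$ & Size of the change, in units of $L$\\
$\iota$ & The constant $(\sqrt{\kappa-1}-1)^2$\\
$\KL$, $\TV$ & Kullback--Leibler divergence and total variation distance\\
$\rk(O)$ & Number of edges in a spanning forest of the edge set $O$
\end{tabular}
\end{center}

\section{Introduction}

In many streams of graphs, a vertex observed at one time step cannot be recognized at the next. Zambon, Alippi and Livi \cite{zambon} formulated change detection for such streams. They represent each graph by its alignment distances from a set of prototypes and monitor the resulting vectors. Their theory relates significance levels in the graph and vector domains, provided that the embedding is bilipschitz and the data lie in a cone around an asymmetric graph. Detection delays are assessed experimentally.

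This leaves open the basic question about any method of this kind: which changes can be detected without vertex identities, and how fast? With identified vertices the answer is classical. For long run lengths, the delay is the logarithm of the run length divided by the information in one observation \cite{lorden}, and under standard Gaussian noise this information is half the squared distance between the means. Without identities, one observes a mixture with $N!$ components. The information it retains is no longer a function of the distance between the two graphs, and it is unclear how much a given distance guarantees.

We answer this question for Gaussian noise. Below a critical distance, the guaranteed information is factorially small. Above it, the guaranteed information is of order $\log N!$ and is given, to first order, by an explicit formula.

\subsection{Problem formulation}

A weighted graph on $[N]=\{1,\dots,N\}$ is a vector $x\in\R^D$, with one entry per vertex pair. A permutation $\pi$ of $[N]$ acts on $x$ by relabelling. We set $L=\log N!$ and
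\[
d(x,z)=\min_\pi\|x-\pi z\|,\qquad K(x,z)=\tfrac12 d(x,z)^2 .
\]
Let $Q_x$ be the law of $\pi(x+W)$, where $W$ is standard Gaussian and $\pi$ is uniform and independent of $W$. We call $x$ the \emph{template}. It is the mean of the graph before relabelling, and need not be the Fr\'echet mean of $Q_x$. Any other known noise variance reduces to this case by scaling.

The stream consists of independent graphs
\[
g_t\sim\begin{cases}Q_A& t<\tau,\\ Q_B& t\ge\tau.\end{cases}
\]
A detector is a stopping time $\widehat\tau\ge1$. Its average run length $\ARL$ is the expectation of $\widehat\tau$ when no change occurs. Its delay of detection, in the sense of Lorden \cite{lorden}, is
\[
\DoD=\sup_{\tau\ge1}\ \esssup\ \E\big[(\widehat\tau-\tau+1)^+\,\big|\,g_1,\dots,g_{\tau-1}\big].
\]
We call $B$ \emph{admissible} if $K(A,B)\ge\kappa L$, and we study
\[
\DoD^*(\kappa,\gamma)=\sup_A\ \inf_{\widehat\tau:\,\ARL\ge\gamma}\ \sup_{B\text{ admissible}}\DoD .
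\]
Thus the detector knows $A$ and $\kappa$, but neither $B$ nor $\tau$. Its computation is unrestricted.

\subsection{Contribution and paper organization}

In this model, for fixed $\kappa$ and large $N$, we obtain the following.
\begin{itemize}
\item \emph{A sharp resolution limit.} For $\gamma$ polynomial in $N$, the optimal delay is of order $\gamma$ if $\kappa<2$, and is $1+o(1)$ if $\kappa>2$. The first statement persists up to $\gamma=(N!)^{c}$, with $c=c(\kappa)>0$.
\item \emph{The optimal delay above the limit.} We find its order for all $\gamma$, and its leading constant when $\log\gamma/N^2\to\infty$.
\item \emph{The information guaranteed by a distance.} Whenever $K=K(A,B)\ge2L$,
\[
\KL(Q_B\|Q_A)\ge\big(\sqrt{K-L}-\sqrt L\big)^2 ,
\]
and this bound is attained up to $o(L)$.
\end{itemize}
The lower bounds on the delay apply to all detectors. In particular, no choice of prototypes or embedding avoids them.

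Section~\ref{sec:related} discusses related work. Section~\ref{sec:main} states the main theorem and the information bounds behind it. Section~\ref{sec:impl} gives detectors that attain the bounds, and shows that the limit $\kappa=2$ persists when $A$ must be learned. Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Related work}\label{sec:related}

The approach of \cite{zambon} was extended to change point methods in \cite{cpm} and to curved embedding spaces in \cite{ccm}. These works analyse or evaluate particular procedures. To our knowledge, neither the threshold nor the optimal delay above was known.

The closest statistical results concern batches of observations. Dan \cite{dan} compares the sample sizes needed for two-sample testing with and without vertex correspondence, in particular for planted partitions. McGregor and Sengupta \cite{mcgregor} show that distinguishing two graphs from unlabelled copies with randomly deleted edges can require $e^{\Omega(N)}$ copies. Their two graphs differ in a bounded number of edges, whereas ours have to be nearly orthogonal under every alignment.

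Romanov, Bendory and Ordentlich \cite{romanov} find a sharp transition for estimating a \emph{random} signal from noisy cyclic shifts. It occurs where half the squared norm of the signal equals the logarithm of the group order. For learning unrestricted mixtures of $k$ Gaussians, Regev and Vijayaraghavan \cite{regev} identify $\sqrt{\log k}$ as the critical order of separation. Our problem concerns the worst pair of orbits, and requires exact constants.

We borrow several tools. Lemma~\ref{lem:two} combines the concavity of Gaussian mutual information \cite{gsv} with a power inequality familiar from Gallager's bounds \cite{gallager}. The extremal templates behave like Derrida's random energy model \cite{derrida}. They are built from parity gadgets in the style of Cai, F\"urer and Immerman \cite{cfi}, placed on a robustly asymmetric random graph as in O'Donnell et al.\ \cite{owwz}. In \cite{owwz}, every alignment loses a small constant fraction of the edges. Dense variants based on translations of fibres appear in \cite{wl}.

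Truncated second moments were used for unlabelled graphs by Wu, Xu and Yu \cite{wxy}. Proposition~\ref{prop:short} uses a computation like theirs, after revealing the labels of all graphs but the last, in the spirit of \cite{ameen}. The passage from testing bounds to delay bounds follows Lai \cite{lai}.

\section{Change detection with non-identified vertices}\label{sec:main}

\subsection{The methodology}

\subsubsection{Soft dissimilarity}
We replace the minimum over alignments by
\[
\rho(y,z)=-\log\sum_\pi e^{-\|y-\pi z\|^2/2}.
\]
This quantity lies between $K(y,z)-L$ and $K(y,z)$. It equals $-\log q_z(y)$ up to an additive constant depending only on $N$. For templates $x,z$ and $0<\lambda\le1$, put $v_\pi=\pi z-x$ and
\[
h^\lambda_{x,z}(w)=\log\sum_\pi \exp\Big(\lambda\ip{v_\pi}{w}-\tfrac{\lambda^2}{2}\|v_\pi\|^2\Big).
\]
Write $H_{x,z}(\lambda)=\E\,h^\lambda_{x,z}(W)$. Expanding the square gives
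\begin{equation}\label{eq:rho}
\rho(\lambda x+w,\lambda z)=\tfrac12\|w\|^2-h^\lambda_{x,z}(w).
\end{equation}
A statistic that is invariant under relabelling has the same law at $g\sim Q_x$ as at $x+W$. Hence
\begin{equation}\label{eq:klH}
\KL(Q_{\lambda x}\|Q_{\lambda z})=H_{x,x}(\lambda)-H_{x,z}(\lambda).
\end{equation}

\subsubsection{Sliding windows}
Suppose a test on $n$ graphs has false positive probability at most $\alpha$, and misses each admissible $B$ with probability at most $\beta<1$. Apply it to the last $n$ graphs at every time $t\ge n$. Then
\begin{equation}\label{eq:window}
\ARL\ge\frac1{2\alpha},\qquad \DoD\le\frac n{1-\beta}.
\end{equation}
The first bound follows by summing $\prob(\widehat\tau>t)\ge(1-t\alpha)^+$ over $t\ge0$. The second holds because consecutive disjoint windows after the change are independent of each other and of the past.

\subsection{Theoretical results}

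For $\kappa>2$ we write $\iota=(\sqrt{\kappa-1}-1)^2=\kappa-2\sqrt{\kappa-1}$.

\begin{theorem}\label{thm:main}
Fix $\kappa>0$, $\kappa\neq2$. There are $c,C,N_0>0$, depending only on $\kappa$, such that the following claims hold for $N\ge N_0$ and $\gamma\ge2$.
\begin{enumerate}
\item[(C1)] If $\kappa<2$, then
\[
\tfrac1{12}\min\{\gamma,(N!)^c\}\le\DoD^*(\kappa,\gamma)\le\lceil\gamma\rceil .
\]
The lower bound holds even if the detector knows $B$.
\item[(C2)] If $\kappa>2$, then $c\,\Theta\le\DoD^*(\kappa,\gamma)\le C\,\Theta$, where
\[
\Theta=1+\min\Big\{\frac{\log\gamma}{\log^2N},\frac N{\log N}\Big\}+\frac{\log\gamma}{N\log N}.
\]
Moreover, $\DoD^*\to1$ if $N\to\infty$ and $\log\gamma=o(\log^2N)$.
\item[(C3)] If $\kappa>2$, $N\to\infty$ and $\log\gamma/N^2\to\infty$, then
\[
\DoD^*(\kappa,\gamma)=(1+o(1))\,\frac{\log\gamma}{\iota\,\log N!}.
\]
\end{enumerate}
\end{theorem}

The positive results come from comparing the soft dissimilarity at two noise levels. The next lemma bounds the comparison from above when the prototype is the true template, and from below when the prototype is far from it.

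\begin{lemma}\label{lem:two}
For all templates $x,z$ and $0<\lambda\le1$,
\begin{align}
H_{x,x}(\lambda)-\lambda H_{x,x}(1)&\le(1-\lambda^2)L,\label{eq:null}\\
H_{x,z}(\lambda)-\lambda H_{x,z}(1)&\ge\lambda(1-\lambda)K(x,z).\label{eq:alt}
\end{align}
\end{lemma}

\begin{proposition}\label{prop:kl}
Let $N\ge2$ and $K=K(A,B)$. For all $0<\lambda\le1$,
\begin{equation}\label{eq:kl}
\KL(Q_B\|Q_A)\ge(1-\lambda)K-(\lambda^{-1}-\lambda)L .
\end{equation}
In particular, $\KL(Q_B\|Q_A)\ge(\sqrt{K-L}-\sqrt L)^2$ if $K\ge2L$.
\end{proposition}

The converse rests on the following picture. An orbit can hide a template $x$ in the noise as long as $\frac12\|x\|^2<L$, and two orthogonal templates of this size have $K$ close to $2L$. Being hidden from one observation is not enough, however, since a long stream reveals the counts of small subgraphs. We need nearly orthogonal graphs that agree on all subgraphs up to a size proportional to $N$.

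A \emph{signing} of an edge set $U$ is a vector of $\R^D$ with entries $\pm1$ on $U$ and $0$ elsewhere.

\begin{lemma}\label{lem:twins}
For every $0<\eps<1/4$ there are $\Lambda,\delta>0$ such that the following holds for all large $N$. There exist a nonempty edge set $U$ on $[N]$ of maximum degree at most $\Lambda$, a group $\mc T$ of permutations preserving $U$, and signings $F,F'$ of $U$, such that:
\begin{itemize}
\item[(P1)] $|O|\le(1+\eps)|U|\rk(O)/N$ for every $O\subseteq U$;
\item[(P2)] if $O\subseteq U$, $\rk(O)<\delta N$ and $\omega$ is uniform in $\mc T$, then the restrictions of $\omega F$ and $\omega F'$ to $O$ have the same law;
\item[(P3)] $|\ip{F}{\pi F'}|\le\eps|U|$ for every permutation $\pi$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:hard}
Fix $\kappa>0$ and let $N$ be large.
\begin{enumerate}
\item[(a)] If $\kappa<2$, there are $A,B$ with $K(A,B)\ge\kappa L$ and $\TV(Q_A,Q_B)\le(N!)^{-c}$, where $c=c(\kappa)>0$.
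\item[(b)] If $\kappa>2$, then
\[
\inf_{K(A,B)\ge\kappa L}\KL(Q_B\|Q_A)=(\iota+o(1))L .
\]
\end{enumerate}
\end{proposition}

The middle term of $\Theta$ is the cost of not knowing $B$. For a random $B$, each graph in a short window contributes information $O(\log^2N)$, which is much less than $L$.

\begin{proposition}\label{prop:short}
Fix $\kappa>0$. Let $B\sim\mc N(0,\sigma^2I)$ with $\sigma^2=4\kappa L/D$, and let $P_n=\E_B\,Q_B^{\otimes n}$. There are $c,C>0$ such that, for large $N$ and $n\le cN/\log N$,
\[
\KL(P_n\|Q_0^{\otimes n})\le Cn\log^2N .
\]
\end{proposition}

The lemmas and propositions above are proved in Appendix~\ref{app:general}, and Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\section{Implementations of the methodology}\label{sec:impl}

For the detectors of this section, $\kappa>2$ is fixed and $\lambda=(\kappa-1)^{-1/2}$, so that
\begin{equation}\label{eq:gap}
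\lambda(1-\lambda)\kappa-(1-\lambda^2)=\lambda\iota .
\end{equation}
Templates can have arbitrarily large norm. We therefore need a concentration bound that depends only on their distance.

\begin{lemma}\label{lem:conc}
Let $M\ge K(x,z)+L$ and $0<t\le1$. Then $h^t_{x,z}$ is the sum of a $6\sqrt M$-Lipschitz function and a non-negative function of Gaussian mean at most $e^{-M}$. Every function $f$ of this form satisfies, for $0<\eps\le1$,
\[
\prob\big(|f(W)-\E f(W)|>\eps M+1\big)\le3e^{-\eps^2M/72}.
\]
\end{lemma}

\subsection{Detection from a single graph}

The first detector uses the nominal template as its only prototype. With $\E'$ denoting expectation over an independent copy $W'$ of $W$, define
\begin{multline*}
s_A(g)=\lambda\rho(g,A)-\E'\rho\big(\lambda g+\sqrt{1-\lambda^2}\,W',\lambda A\big)\\
+\tfrac12(1-\lambda)D .
\end{multline*}
We say that $s_A$ \emph{flags} $g$ if $s_A(g)>(1-\lambda^2+\lambda\iota/2)L$.

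\begin{proposition}\label{prop:single}
There is $c=c(\kappa)>0$ such that, for large $N$ and every $A$, the statistic $s_A$ flags $g\sim Q_A$ with probability at most $e^{-c\log^2N}$. For every admissible $B$, it flags $g\sim Q_B$ with probability at least $1-e^{-c\log^2N}$.
\end{proposition}

\subsection{Detection with long run lengths}

The second detector scans a net of candidate templates. It raises an alarm when one candidate is much more likely than $A$ for nearly every graph in the window.

\begin{proposition}\label{prop:long}
For every $\eps>0$ there is $C=C(\kappa,\eps)$ such that, for large $N$, every $A$ and every $\gamma\ge2$, some detector has $\ARL\ge\gamma$ and
\[
\DoD\le(1+\eps)\frac{\log\gamma+CN^2}{\iota L}
\]
for all admissible $B$.
\end{proposition}

\subsection{Learning the nominal condition}

In \cite{zambon}, the nominal condition is known only through a training set. For polynomial $\gamma$, polynomially many graphs still suffice at every $\kappa>2$, while (C1) rules out a delay polynomial in $N$ and $\log\gamma$ at every $\kappa<2$. We do not claim that the following delay is optimal.

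\begin{proposition}\label{prop:train}
Let $n=\lceil C(N^2\log N+\log\gamma)\rceil$, with $C$ a large constant. From $n+1$ independent nominal graphs, and without knowing $A$, one can build a detector with the following property. With probability $1-o(1)$ over the training set, uniformly in $A$, it has $\ARL\ge\gamma$ and $\DoD\le2n$ for all admissible $B$.
\end{proposition}

Lemma~\ref{lem:conc} and Propositions~\ref{prop:single}--\ref{prop:train} are proved in Appendix~\ref{app:impl}.

\subsection{Attributed graphs and identified vertices}

Theorem~\ref{thm:main} also holds for directed graphs, and for any fixed number of real attributes on vertices and vertex pairs, all with independent standard Gaussian noise. The constants $c,C,N_0$ may then depend on that number. Indeed, the upper bounds use only an orthogonal action of a group of order $N!$ in dimension of order $N^2$. For the lower bounds, these spaces contain the undirected weighted graphs as an invariant subspace. If the templates lie in it, the orthogonal component of an observation is independent noise, and all divergences are unchanged.

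With identified vertices there is no transition. The usual chi-squared test on a window average has delay $1+o(1)$ for polynomial $\gamma$ and every $\kappa>0$. In the regime of (C3), its delay is the optimal $(1+o(1))\log\gamma/(\kappa L)$. Losing the identities thus multiplies the delay in that regime by $\kappa/\iota$. This factor is $5$ at $\kappa=5$, is about $17.5$ at $\kappa=3$, and diverges as $\kappa\downarrow2$.

\section{Conclusions}\label{sec:concl}

Under standard Gaussian noise, an alignment distance guarantees fast detection when it exceeds $2\sqrt{\log N!}$ by a fixed factor. When it falls short by a fixed factor, some changes stay invisible in windows of length $(N!)^c$. Above the limit, and for a known nominal template, we have found the order of the optimal delay for all run lengths, and its constant for long ones.

We have not settled the case $\kappa=2$, or the delay for $\kappa<2$ and $\gamma>(N!)^c$. Other noise distributions, and the limits of polynomial-time detectors, are also outside our results.

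\appendices

\section{Proofs of Section~\ref{sec:main}}\label{app:general}

We use Gaussian concentration in the following form: if $f$ is $a$-Lipschitz, then $\E e^{t(f(W)-\E f(W))}\le e^{t^2a^2/2}$ for all real $t$.

\subsection{Proof of Lemma~\ref{lem:two}}

\textbf{1.} Let $J(t)$ be the mutual information between $\pi x$ and $\sqrt t\,\pi x+W$, for uniform $\pi$. By \eqref{eq:rho}, $H_{x,x}(\lambda)=L-J(\lambda^2)$. Also $J(0)=0$ and $J(1)\le L$.

By \cite{gsv}, $J'(t)$ is half the minimum mean squared error of estimating $\pi x$, which is non-increasing in $t$. So $J$ is concave and $J(\lambda^2)\ge\lambda^2J(1)$. The left side of \eqref{eq:null} is therefore at most
\[
(1-\lambda)L+(\lambda-\lambda^2)J(1)\le(1-\lambda^2)L .
\]

\textbf{2.} Put $Z_\pi=\exp(\ip{v_\pi}{W}-\|v_\pi\|^2/2)$. Since $\|v_\pi\|^2/2\ge K(x,z)$ and $\sum Z_\pi^\lambda\ge(\sum Z_\pi)^\lambda$,
\begin{align*}
e^{h^\lambda_{x,z}(W)}&=\sum_\pi Z_\pi^\lambda\,e^{\lambda(1-\lambda)\|v_\pi\|^2/2}\\
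&\ge e^{\lambda(1-\lambda)K(x,z)}\,e^{\lambda h^1_{x,z}(W)} .
\end{align*}
Taking logarithms and expectations gives \eqref{eq:alt}.

\subsection{Proof of Proposition~\ref{prop:kl}}

By \eqref{eq:klH} and Lemma~\ref{lem:two},
\begin{align*}
\lambda\,\KL(Q_B\|Q_A)&=\lambda H_{B,B}(1)-\lambda H_{B,A}(1)\\
&\ge H_{B,B}(\lambda)-H_{B,A}(\lambda)\\
&\quad+\lambda(1-\lambda)K-(1-\lambda^2)L .
\end{align*}
The difference on the second line is $\KL(Q_{\lambda B}\|Q_{\lambda A})\ge0$. This proves \eqref{eq:kl}. For $K\ge2L$, take $\lambda=\sqrt{L/(K-L)}$.

\subsection{Proof of Lemma~\ref{lem:twins}}

\textbf{1.} Let $\Delta$ be a large integer, depending on $\eps$. We claim that there is $\delta_0>0$ such that, for all large $m$, some graph $([m],E)$ has the following properties.
\begin{itemize}
\item[(G1)] Its degrees are at most $\Delta$, and $|E|\ge(1-\eps/4)\Delta m/2$.
\item[(G2)] Every nonempty subset of $E$ touching at most $\delta_0m$ vertices has a vertex of degree $1$ or $2$.
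\item[(G3)] For all permutations $\phi,\psi$ of $[m]$, at most $22m$ ordered pairs $(i,j)$ satisfy $\{i,j\}\in E$, $\{\phi i,\psi j\}\in E$ and $(\phi i,\psi j)\ne(i,j)$.
\end{itemize}
Include each edge independently with probability $d_0/m$, where $d_0=(1-\eps/8)\Delta$. Then delete all edges at vertices of degree above $\Delta$.

Before deletion there are $(1+o(1))d_0m/2$ edges, with probability $1-o(1)$. By Chebyshev's inequality, a present edge is deleted with probability at most $128/(\eps^2\Delta)$. So at most $128m/\eps^2$ edges are deleted, with probability at least $1/2$. For large $\Delta$ these two events imply (G1).

Properties (G2) and (G3) survive deletion, so we check them before it. If (G2) fails, some $k\le\delta_0m$ vertices span at least $3k/2$ edges. For small $\delta_0$, this has probability at most
\[
\sum_{1\le k\le\delta_0m}\Big(\frac{em}k\Big)^k\Big(\frac{ed_0k}{3m}\Big)^{3k/2}=o(1).
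\]

For (G3), fix $\phi,\psi$. At most $m$ pairs have $(\phi i,\psi j)=(j,i)$. Every other pair counted in (G3) involves two distinct edges, and each edge is involved in at most four such pairs. From $21m$ such pairs we can thus greedily select $3m$ that involve $6m$ distinct edges. The probability that such a selection exists is at most
\[
\binom{m^2}{3m}\Big(\frac{d_0}m\Big)^{6m}\le\Big(\frac{ed_0^2}{3m}\Big)^{3m}.
\]
This is still $o(1)$ after multiplication by $(m!)^2\le m^{2m}$, which proves the claim.

\textbf{2.} Choose $b=2^r$ with $\Delta<b\le2\Delta$, and let $m=\lfloor N/b\rfloor$. Take as vertices the elements of $[m]\times\F_2^r$, together with $N-mb$ isolated vertices. Let $U$ join $(i,x)$ to $(j,y)$ whenever $\{i,j\}\in E$. Its degrees are at most $\Lambda=\Delta b$, and
\[
|U|=b^2|E|\ge(1-\eps/4)\Lambda(N-b)/2 .
\]
A connected subgraph with $k$ vertices has at most
\[
\tfrac12\min\{k(k-1),k\Lambda\}\le\tfrac12(k-1)(\Lambda+1)
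\]
edges. Hence $|O|\le\frac12(\Lambda+1)\rk(O)$, and (P1) follows for large $\Delta$ and $N$.

\textbf{3.} For each $i\in[m]$, assign distinct nonzero vectors $\xi_{i,e}\in\F_2^r$ to the edges $e\in E$ at $i$. For $s\in\{\pm1\}^E$ and $e=\{i,j\}\in E$, define
\[
F_s\big((i,x),(j,y)\big)=s_e(-1)^{\xi_{i,e}\cdot x+\xi_{j,e}\cdot y}.
\]
The group $\mc T=(\F_2^r)^m$ acts by $(i,x)\mapsto(i,x+\omega_i)$. Applying $\omega$ to $F_s$ multiplies each $s_e$ by
\[
\chi_e(\omega)=(-1)^{\xi_{i,e}\cdot\omega_i+\xi_{j,e}\cdot\omega_j}.
\]

Suppose $E'\subseteq E$ touches at most $\delta_0m$ vertices. A sum of one or two distinct nonzero vectors of $\F_2^r$ is nonzero. By (G2), the product of the $\chi_e$ over any nonempty subset of $E'$ is therefore a nontrivial character, and has mean zero. So $(\chi_e(\omega))_{e\in E'}$ is uniform.

An edge set $O$ touches at most $2\rk(O)$ vertices. Thus (P2) holds with $\delta=\delta_0/(4b)$ for any two signings of the form $F_s$.

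\textbf{4.} Let $F$ correspond to $s\equiv1$. To choose $F'$, consider the sums
\begin{equation}\label{eq:sums}
\sum_{\substack{(i,j)\in S\times S'\\ e=\{i,j\}\in E}}s_e(-1)^{\xi_{i,e}\cdot z_i+\xi_{j,e}\cdot z'_j},
\end{equation}
where $S,S'\subseteq[m]$, $z:S\to\F_2^r$ and $z':S'\to\F_2^r$. There are $(b+1)^{2m}$ of them. In each, every $s_e$ has a coefficient of modulus at most $2$.

For uniform $s$, Hoeffding's inequality shows that a given sum exceeds $R=4m\sqrt{\Delta\log(b+1)}$ in modulus with probability at most $2(b+1)^{-4m}$. Fix $s$ for which none does, and put $F'=F_s$.

\textbf{5.} Let $\pi$ permute $[m]\times\F_2^r$. Form a bipartite multigraph on two copies of $[m]$ by joining, for each vertex, its first coordinate to that of its image. This multigraph is $b$-regular, so by K\"onig's theorem it splits into $b$ perfect matchings. The vertices therefore split into classes $\{(i,x_i^p):i\in[m]\}$, $p\in[b]$, such that
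\[
\pi(i,x_i^p)=(\phi_p\,i,\ y_i^p)
\]
with each $\phi_p$ a permutation of $[m]$.

Expand $2\ip{F}{\pi^{-1}F'}$ over ordered pairs of vertices, and fix their classes $p,p'$. By (G3), the terms with $(\phi_pi,\phi_{p'}j)\ne(i,j)$ contribute at most $22m$ in modulus. The others form a sum \eqref{eq:sums}, where $S,S'$ are the sets of fixed points of $\phi_p,\phi_{p'}$, and $z_i=x_i^p+y_i^p$, $z_j'=x_j^{p'}+y_j^{p'}$. For large $\Delta$ we get
\[
|\ip{F}{\pi^{-1}F'}|\le\tfrac12b^2(22m+R)\le\tfrac\eps2|U| .
\]

Finally, any permutation of all $N$ vertices can be made to preserve $[m]\times\F_2^r$ by altering it at no more than $2b$ vertices. This changes the inner product by at most $4b\Lambda=o(|U|)$, so (P3) holds.

\subsection{Proof of Proposition~\ref{prop:hard}}

Apply Lemma~\ref{lem:twins} with a small $\eps$. Put $A=aF$ and $B=aF'$, where $a>0$ satisfies
\[
\tfrac12a^2|U|=(1-3\eps)L .
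\]
In Parts 1--5, $\eps$ is fixed, and $C$ denotes constants depending only on it. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(Q_0)$.

\textbf{1.} Fix $\eta>0$. For any relabelling $x$ of $A$ or $B$, with support $U_x$, define
\[
f_x(y)=e^{\ip xy-\|x\|^2/2}\ \mathbf 1\big\{\|(y-x)_{U_x}\|^2\le\eta L\big\},
\]
and $\bar f_x=\E_\pi f_{\pi x}$. Let $\ell_x=q_x/q_0$. Then $\bar f_x\le\ell_x$. Since $|U|=O(N)=o(L)$, for large $N$ we have
\begin{equation}\label{eq:trunc}
\begin{split}
\int(\ell_x-\bar f_x)\,dQ_0&=\prob\big(\|W_U\|^2>\eta L\big)\\
&\le2^{|U|/2}e^{-\eta L/4}\le e^{-\eta L/5}.
\end{split}
\end{equation}

\textbf{2.} Let $x,x'$ be two such vectors, and $O=U_x\cap U_{x'}$. Under $Q_0$, the functions $f_x$ and $f_{x'}$ are conditionally independent given $y_O$. The conditional mean of $f_x$ is
\[
e^{\ip{x_O}{y_O}-a^2|O|/2}\ \prob\big(\chi^2_{|U|-|O|}\le\eta L-\|y_O-x_O\|^2\big).
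\]
Hence $(f_x,f_{x'})$ depends only on $O$, $x_O$ and $x'_O$.

To bound it, drop the indicator in $f_{x'}$, integrate out the coordinates outside $U_x$, and substitute $y=x+W$. This gives
\begin{align*}
(f_x,f_{x'})&\le\E\Big[e^{\ip{x'_O}{x_O+W_O}-a^2|O|/2};\ \|W_{U_x}\|^2\le\eta L\Big]\\
&\le\exp\Big(\tfrac12a^2|O|+a\sqrt{|O|\,\eta L}\Big)\\
&\le\exp\Big(\tfrac{1+\eps}2a^2|O|+\tfrac{\eta L}{2\eps}\Big).
\end{align*}
Now use (P1), $L\le N\log N$ and $(1+\eps)^2(1-3\eps)\le1-\eps$ to obtain
\begin{equation}\label{eq:pair}
(f_x,f_{x'})\le G(O):=N^{(1-\eps)\rk(O)}e^{\eta L/(2\eps)}.
\end{equation}

\textbf{3.} Let $O_\pi=U\cap\pi U$, with $\pi$ uniform. Consider a forest with $k\ge1$ edges, $j\le k$ components and no isolated vertices. It lies in $\pi U$ with probability at most
\[
\frac{N^j\Lambda^k}{N(N-1)\cdots(N-k-j+1)}\le\Big(\frac{e^2\Lambda}N\Big)^k,
\]
because the denominator is at least $(N/e)^{k+j}$. There are at most $(e\Lambda N/(2k))^k$ subsets of $U$ with $k$ edges. Using $(t/k)^k\le e^t$ for $t>0$, we get
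\[
\prob(\rk(O_\pi)\ge k)\le\Big(\frac{e^3\Lambda^2}{2k}\Big)^k\le e^{CN}N^{-k}.
\]
The final bound also holds for $k=0$. Summing over the possible ranks gives, for every $k_0\ge0$,
\begin{equation}\label{eq:tail}
\E\big[G(O_\pi);\ \rk(O_\pi)\ge k_0\big]\le e^{CN+\eta L/(2\eps)}N^{-\eps k_0}.
\end{equation}

\textbf{4.} For $x,x'\in\{A,B\}$, invariance of $Q_0$ gives
\[
(\bar f_x,\bar f_{x'})=\E_\pi\,\E_{\omega,\omega'}\,(f_{\omega x},f_{\pi\omega'x'}),
\]
where $\omega,\omega'$ are independent and uniform in $\mc T$. Fix $\pi$ with $\rk(O_\pi)<\delta N$. By Part 2, and by (P2) applied to $O_\pi$ and $\pi^{-1}O_\pi$, the inner expectation is the same for all four choices of $x,x'$. These permutations therefore cancel exactly in $\|\bar f_A-\bar f_B\|_2^2$.

For the remaining $\pi$, discard the negative cross terms and apply \eqref{eq:pair} and \eqref{eq:tail}. With $\eta=\eps^2\delta$ this yields
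\[
\|\bar f_A-\bar f_B\|_2^2\le2e^{CN-\eps\delta L/2}.
\]
Together with \eqref{eq:trunc}, we obtain for some $c>0$ and large $N$
\[
\TV(Q_A,Q_B)\le e^{-\eta L/5}+\tfrac12\|\bar f_A-\bar f_B\|_2\le e^{-cL}.
\]
By (P3), $K(A,B)\ge2(1-\eps)(1-3\eps)L$. Choosing $\eps$ small proves (a).

\textbf{5.} Let $x\in\{A,B\}$, and let $\eta>0$ be arbitrary again. Taking $k_0=0$ in \eqref{eq:tail} gives $\|\bar f_x\|_2^2\le e^{\eta L/\eps}$ for large $N$. By Markov's inequality, $Q_0(\ell_x>e^t)\le e^{-t}$. Then \eqref{eq:trunc} and the Cauchy--Schwarz inequality give
\[
Q_x\big(\log\ell_x>2\eta L/\eps\big)\le e^{-\eta L/5}+e^{-\eta L/(2\eps)}=o(1).
\]
The function $\log\ell_x$ is invariant and $\|x\|$-Lipschitz. So its mean and median under $Q_x$ differ by $O(\sqrt L)$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:hidden}
\KL(Q_x\|Q_0)=o(L).
\end{equation}

Let $\Phi(y)=\max_\pi\ip{\pi A}y$. It is $\|A\|$-Lipschitz and has mean at least $\|A\|^2$ under $Q_A$. Gaussian concentration and the variational formula for $\KL$ show that its means under $Q_A$ and $Q_0$ differ by at most $\|A\|\sqrt{2\,\KL(Q_A\|Q_0)}$. Hence
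\begin{equation}\label{eq:width}
\E\,\Phi(W)\ge\|A\|^2-o(L).
\end{equation}

\textbf{6.} Let $\kappa>2$. We use $\theta A$ as the nominal template, where $\theta>0$ solves
\[
(1-3\eps)(\theta^2+1-2\eps\theta)=\kappa .
\]
By (P3), $K(\theta A,B)\ge\kappa L$. Keep in $\ell_{\theta A}=q_{\theta A}/q_0$ only the permutation attaining $\Phi(W)$. Using (P3) again,
\[
\log\ell_{\theta A}(B+W)\ge\theta\Phi(W)-L-\big(\tfrac12\theta^2+\eps\theta\big)\|A\|^2 .
\]
By \eqref{eq:hidden} and \eqref{eq:width},
\begin{align*}
&\KL(Q_B\|Q_{\theta A})=\KL(Q_B\|Q_0)-\E\log\ell_{\theta A}(B+W)\\
&\qquad\le\big[1+(1-3\eps)\big(\theta^2-2(1-\eps)\theta\big)+o(1)\big]L .
\end{align*}
Let $N\to\infty$ and then $\eps\to0$. Since $\theta\to\sqrt{\kappa-1}$, the bracket tends to $\iota$. Proposition~\ref{prop:kl} gives the matching lower bound, which proves (b).

\subsection{Proof of Proposition~\ref{prop:short}}

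\textbf{1.} Since $\sigma^2$ is of order $(\log N)/N$, we can choose $c$ so that $n\sigma^4\le(\log N)/N$. Write $g_i=\pi_iY_i$ with $Y_i=B+W_i$. Each $g_i$ has law $\mc N(0,(1+\sigma^2)I)$, whose divergence from $Q_0$ is at most $D\sigma^4/4=O(\log^2N)$. By the chain rule, it remains to show that the mutual information between $g_i$ and $(g_1,\dots,g_{i-1})$ is $O(\log^2N)$.

\textbf{2.} Given $Y_1,\dots,Y_{i-1}$, the vector $Y_i$ has law $\mc N(\mu,vI)$. Here $v\ge1$ is deterministic, and $\mu/\sqrt v\sim\mc N(0,\theta I)$ with
\[
\theta\le\frac{(i-1)\sigma^4}{1+(i-1)\sigma^2}\le\frac{\log N}N .
\]
Given $\mu$, the graph $g_i$ is independent of the earlier graphs. So the mutual information is at most the mean divergence of the law of $g_i$ given $\mu$ from $\mc N(0,vI)$. By Jensen's inequality, this is at most the logarithm of the second moment of the likelihood ratio, namely $\log\E_{\pi,\mu}\,e^{\ip\mu{\pi\mu}/v}$.

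\textbf{3.} Let $P$ be the matrix of $\pi$ on $\R^D$. Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$,
\begin{align*}
\E_\mu\,e^{\ip\mu{\pi\mu}/v}&=\det\big(I-\theta(P+P^\top)\big)^{-1/2}\\
&\le\exp\big(\theta\tr P+2\theta^2D\big).
\end{align*}
We have $2\theta^2D\le\log^2N$. A uniform $\pi$ fixes exactly $k$ vertices with probability at most $1/k!$, and in that case $\tr P\le(k^2+N)/2$. For $3\le k\le N$ we have $\theta k\le\log k$. Therefore
\[
\E_\pi e^{\theta\tr P}\le\sqrt N\Big(O(1)+\sum_{k\ge3}\frac{k^{k/2}}{k!}\Big)=O(\sqrt N).
\]
The mutual information is thus $O(\log^2N)$.

\section{Proofs of Section~\ref{sec:impl}}\label{app:impl}

For any Borel set $S$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shift}
\prob(x+W\in S)\le e^{\|x-x'\|^2/2}\,\prob(x'+W\in S)^{1/2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:conc}}

\textbf{1.} Since $h^t_{x,z}=h^1_{tx,tz}$ and $K(tx,tz)\le K(x,z)$, we may assume $t=1$. Let $Z_\pi=\exp(\ip{v_\pi}W-\|v_\pi\|^2/2)$, and let $v_*$ be a shortest $v_\pi$, with corresponding term $Z_*$. Let $h^\circ$ be the logarithm of the sum of the $Z_\pi$ with $\|v_\pi\|^2\le36M$. This sum includes $Z_*$, and $h^\circ$ is $6\sqrt M$-Lipschitz.

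As $\log(1+u)\le\sqrt u$ for $u\ge0$,
\[
0\le h^1_{x,z}-h^\circ\le\sum_{\|v_\pi\|^2>36M}\sqrt{Z_\pi/Z_*}\,.
\]
Using $\|v_\pi-v_*\|^2\le\frac32\|v_\pi\|^2+3\|v_*\|^2$, we find
\begin{align*}
\log\E\sqrt{Z_\pi/Z_*}&=\tfrac18\|v_\pi-v_*\|^2-\tfrac14\|v_\pi\|^2+\tfrac14\|v_*\|^2\\
&\le-\tfrac1{16}\|v_\pi\|^2+\tfrac54K(x,z).
\end{align*}
The remainder therefore has mean at most $\exp(L-\frac94M+\frac54K(x,z))\le e^{-M}$.

\textbf{2.} The Lipschitz part deviates from its mean by more than $\eps M$ with probability at most $2e^{-\eps^2M/72}$. The remainder is within $1$ of its mean unless it exceeds $1$, which has probability at most $e^{-M}$.

\subsection{Proof of Proposition~\ref{prop:single}}

\textbf{1.} The statistic $s_A$ is invariant under relabelling. By \eqref{eq:rho},
\begin{multline}\label{eq:s}
s_A(x+W)=\tfrac12\lambda(1-\lambda)\big(\|W\|^2-D\big)-\lambda h^1_{x,A}(W)\\
+\E'h^\lambda_{x,A}\big(\lambda W+\sqrt{1-\lambda^2}\,W'\big).
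\end{multline}
Its mean is $H_{x,A}(\lambda)-\lambda H_{x,A}(1)$.

If $x=A$, then by \eqref{eq:null} the mean is at least $\lambda\iota L/2$ below the threshold. If $x$ is admissible, then by \eqref{eq:alt} and \eqref{eq:gap} the mean is above the threshold by at least
\[
\lambda(1-\lambda)\big(K(x,A)-\kappa L\big)+\lambda\iota L/2 .
\]
In both cases the margin is at least $c_0M$, where $M=K(x,A)+L$ and $c_0=c_0(\kappa)>0$.

\textbf{2.} The averaging in the last term of \eqref{eq:s} preserves Gaussian means and does not increase Lipschitz constants. So Lemma~\ref{lem:conc} applies to the last two terms. Each deviates from its mean by more than $c_0M/4$ with probability $e^{-\Omega(L)}$.

For the first term, use $\prob(|\|W\|^2-D|>u)\le2e^{-u^2/(8D)}$, valid for $0<u<D$, with $u=c_0L/4$. Since $L^2/D$ is of order $\log^2N$, the proposition follows.

\subsection{Proof of Proposition~\ref{prop:long}}

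Choose $\zeta\in(0,1)$ with $(1-\zeta)^{-4}\le1+\eps$.

\textbf{1.} Every admissible template has a relabelling in one of the sets
\[
\mc B_j=\big\{B:\ K(A,B)=\tfrac12\|A-B\|^2\in[2^j\kappa L,2^{j+1}\kappa L)\big\},
\]
$j\ge0$. Say that $B'\in\mc B_j$ flags $g$ if
\[
\rho(g,A)-\rho(g,B')\ge(1-\zeta)2^j\iota L .
\]
The left side is $\log(q_{B'}/q_A)(g)$. Under $Q_A$, a flag thus has probability at most $\exp(-(1-\zeta)2^j\iota L)$.

At $g=B'+W$, the left side equals $h^1_{B',B'}(W)-h^1_{B',A}(W)$. By \eqref{eq:kl} and \eqref{eq:gap}, its mean is at least $2^j\iota L$. Apply Lemma~\ref{lem:conc} to both terms, with $M=(2\kappa+1)2^jL$. It shows that $B'$ fails to flag with probability at most $6\exp(-c_12^jL)$, where $c_1=c_1(\kappa,\zeta)>0$.

\textbf{2.} Let $\mc C_j\subseteq\mc B_j$ be a maximal set with pairwise distances at least $(c_12^jL/2)^{1/2}$. Comparing volumes gives $|\mc C_j|\le e^{C_1D}$, with $C_1$ depending only on $\kappa$ and $\zeta$. If $B\in\mc B_j$, then by \eqref{eq:shift} its nearest point in $\mc C_j$ fails to flag $g\sim Q_B$ with probability at most $\sqrt6\,e^{-c_1L/4}=o(1)$.

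\textbf{3.} Raise an alarm when a single point of $\bigcup_j\mc C_j$ flags at least $(1-\zeta)n$ graphs of the window. By Markov's inequality, we can take $\beta=\zeta$ for large $N$. A union bound shows that the false positive probability is at most
\[
\sum_{j\ge0}e^{C_1D}2^ne^{-(1-\zeta)^2n2^j\iota L}\le2e^{C_1D-(1-\zeta)^3n\iota L}
\]
for large $N$. Take
\[
n=\Big\lceil\frac{\log(4\gamma)+C_1D}{(1-\zeta)^3\iota L}\Big\rceil
\]
and apply \eqref{eq:window}. The rounding is absorbed in the term $CN^2$.

\subsection{Proof of Proposition~\ref{prop:train}}

\textbf{1.} Let $\mc C$ be a $1$-net of the ball of radius $2\sqrt D$ around the first training graph, with $|\mc C|\le(1+4\sqrt D)^D$. With probability $1-o(1)$, some $A^*\in\mc C$ has $d(A,A^*)\le1$.

For each $A'\in\mc C$, form the statistic $s_{A'}$ and its threshold with parameter $\kappa'=(\kappa+2)/2$. Retain $A'$ if it flags at most $n/4$ of the other $n$ training graphs. Raise an alarm when a retained point flags at least $3n/4$ graphs in a window of length $n$.

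\textbf{2.} Put $\alpha=|\mc C|e^{-n/8}$. For large $C$, this is $o(1)$ and at most $1/(2\gamma)$. By Hoeffding's inequality, with probability at least $1-\alpha$ every retained point has flag probability at most $1/2$ under $Q_A$. On this event, the same inequality bounds the false positive probability by $\alpha$.

By Proposition~\ref{prop:single} and \eqref{eq:shift}, $A^*$ flags a nominal graph with probability $o(1)$. It is therefore retained with probability $1-o(1)$. For large $N$, every admissible $B$ has $K(A^*,B)\ge\kappa'L$, so $\beta=o(1)$. Now apply \eqref{eq:window}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{1.} We begin with the upper bounds. In (C1), take $\widehat\tau=\lceil\gamma\rceil$.

For $\kappa>2$, raise an alarm when $s_A$ flags at least half of a window. With $p=e^{-c\log^2N}$ from Proposition~\ref{prop:single}, we can take $\alpha=2^np^{n/2}$ and $\beta=2p$. Then \eqref{eq:window} gives
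\[
\DoD^*\le(1+o(1))\big\lceil C\log\gamma/\log^2N\big\rceil .
\]
Proposition~\ref{prop:long} gives a second bound. The smaller of the two is $O(\Theta)$. The first also gives the last assertion of (C2), since every delay is at least $1$. The second gives the upper bound in (C3).

\textbf{2.} For the lower bounds, fix $A$ and a detector with $\ARL\ge\gamma$. Let $\nu\in[1,\infty)$ bound its delay on the templates $B$ under consideration. Write $\prob_\infty$ for the law without change.

For each integer $n\ge1$, there is $\tau$ with $\prob_\infty(\widehat\tau\ge\tau)>0$ and
\[
p_0:=\prob_\infty(\widehat\tau<\tau+n\mid\widehat\tau\ge\tau)\le n/\gamma .
\]
Otherwise, considering $\tau=kn+1$ would give
\begin{align*}
\ARL&\le n\sum_{k\ge0}\prob_\infty(\widehat\tau>kn)\\
&<\gamma\sum_{k\ge0}\prob_\infty(kn<\widehat\tau\le kn+n)\le\gamma .
\end{align*}
This $\tau$ does not depend on $B$. Let $p_B$ be the same conditional probability under a change to $B$ at time $\tau$. By Markov's inequality, $p_B\ge1-\nu/n$. The law of the past given $\widehat\tau\ge\tau$ is the same with and without the change.

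\textbf{3.} Let $\kappa<2$. Take the pair of Proposition~\ref{prop:hard}(a) and $n=\lceil2\nu\rceil\le3\nu$. Then
\[
\tfrac12\le p_B\le p_0+n\,\TV(Q_A,Q_B)\le3\nu\big(\gamma^{-1}+(N!)^{-c}\big).
\]
This proves (C1).

\textbf{4.} Let $\kappa>2$, $0<\eps<1$ and $n=\lceil\nu/\eps\rceil\le2\nu/\eps$. Condition on $\widehat\tau\ge\tau$, and stop the stream at $\min\{\widehat\tau,\tau+n-1\}$. By Wald's identity, the divergence of the law of the stopped stream with the change from its law without the change is at most $\nu\,\KL(Q_B\|Q_A)$. By data processing, it is at least
\[
p_B\log(1/p_0)-\log2\ge(1-\eps)\log\gamma-\log(2n).
\]
Since $\log(2n)\le4\nu/\eps$, we obtain
\[
\nu\ge\frac{(1-\eps)\log\gamma}{\KL(Q_B\|Q_A)+4/\eps}.
\]
Choose $A,B$ by Proposition~\ref{prop:hard}(b), and take $\eps=L^{-1/2}$. Uniformly in $\gamma$, this gives
\begin{equation}\label{eq:lower}
\DoD^*\ge(1-o(1))\frac{\log\gamma}{\iota L},
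\end{equation}
which completes (C3).

\textbf{5.} Finally, take $A=0$ and $n=\lceil4\nu\rceil\le5\nu$, and draw $B$ as in Proposition~\ref{prop:short}. Since $K(0,B)$ concentrates around $2\kappa L$, the template $B$ is admissible with probability $1-o(1)$. Hence $\E\,p_B\ge1/2$ for large $N$. If $n\le cN/\log N$, then Proposition~\ref{prop:short} and data processing give
\[
Cn\log^2N\ge\tfrac12\log\gamma-\log(2n).
\]
So in either case, for some $c'=c'(\kappa)>0$,
\[
\nu\ge c'\min\Big\{\frac{\log\gamma}{\log^2N},\frac N{\log N}\Big\}.
\]
Together with \eqref{eq:lower} and $\DoD^*\ge1$, this proves the lower bound in (C2).

\end{document}
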